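\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}\newcommand{\NN}{\mathbb N}\newcommand{\ZZ}{\mathbb Z}
\newcommand{\UU}{\mathbb U}\newcommand{\FF}{\mathbb F}
\newcommand{\bs}{{\boldsymbol s}}\newcommand{\by}{{\boldsymbol y}}
\newcommand{\be}{{\boldsymbol e}}\newcommand{\bsi}{{\boldsymbol\sigma}}
\newcommand{\bphi}{{\boldsymbol\phi}}
\newcommand{\Ee}{\mathcal E}\newcommand{\Ll}{\mathcal L_2(X)}
\newcommand{\ii}{\mathrm i}\newcommand{\ee}{\mathrm e}\newcommand{\rd}{\,\mathrm d}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}\DeclareMathOperator{\im}{Im}

\title{\sffamily Optimal approximation in Bochner spaces by ReLU neural networks
of bounded depth and applications to parametric PDEs}
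\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study non-adaptive ReLU neural network approximation of Hilbert-valued functions in Bochner spaces with an infinite product Gaussian or Jacobi measure. We prove that the orthonormal polynomials indexed by an arbitrary downward closed set of cardinality $m$ can be approximated, to any fixed accuracy in operator norm, by one network of size $O(m)$ and bounded depth. The constants depend neither on the degrees nor on the number of variables. For a class defined by weighted $\ell_2$-summability of the polynomial chaos coefficients, networks of size $n$ and bounded depth therefore attain the order of the Kolmogorov $n$-width, provided the weights are increasing and their rearrangement is doubling. If the reciprocals of increasing weights belong to weak $\ell_q$, the error is $O(n^{-1/q})$ at depth $O(1+1/q)$, and both orders are optimal. The results are applied to parametric elliptic PDEs and to Gaussian Sobolev spaces.

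\medskip\noindent
{\bf Keywords and Phrases}: Bochner spaces; ReLU neural networks; Polynomial chaos; Kolmogorov widths; Parametric PDEs.
\end{abstract}

\section{Introduction}

This paper determines how many weights and layers a ReLU neural network needs in order to replace the polynomials in a truncated generalized polynomial chaos (gpc) expansion without loss of convergence order.

Efficient network approximation of products and polynomials \cite{Ya,PV} has made it possible to transfer results on sparse polynomial approximation to neural networks; see \cite{SZ19,DNP,SZ23,Du,MMSZ}. The model problem in this area is the equation
\begin{equation}\label{pde}
-\operatorname{div}(a(\by)\nabla u(\by))=f\ \text{ in }D,\qquad u(\by)|_{\partial D}=0,
\end{equation}
on a bounded Lipschitz domain $D$, with $f\in H^{-1}(D)$ and $u(\by)\in V:=H^1_0(D)$. Given $\bar a,\psi_j\in L_\infty(D)$, the coefficient is either lognormal or affine:
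\begin{equation}\label{inputs}
a(\by)=\exp\Big(\sum_{j\in\NN}y_j\psi_j\Big)\qquad\text{or}\qquad a(\by)=\bar a+\sum_{j\in\NN}y_j\psi_j .
\end{equation}

We work in the abstract setting of D\~ung, Nguyen and Pham \cite{DNP}. Let $\mu$ be the standard Gaussian measure on $\UU=\RR$ or a Jacobi probability measure on $\UU=[-1,1]$, with density $\varrho$ and orthonormal polynomials $P_k$. We also write $\mu$ for the product measure on $\UU^\infty$. If $X\ne\{0\}$ is a separable Hilbert space, then each $v\in\Ll:=L_2(\UU^\infty,X,\mu)$ has the expansion
\[
v=\sum_{\bs\in\FF}v_\bs P_\bs,\qquad v_\bs\in X,\qquad P_\bs(\by):=\prod_jP_{s_j}(y_j),
\]
where $\FF$ consists of the finitely supported sequences in $\NN_0$. By a \emph{weight} we mean a positive family $\bsi=(\sigma_\bs)_{\bs\in\FF}$ which has finite sublevel sets and is increasing, that is, $\sigma_{\bs'}\le\sigma_\bs$ for $\bs'\le\bs$. Put
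\[
\|v\|_\bsi^2:=\sum_{\bs\in\FF}\sigma_\bs^2\|v_\bs\|_X^2 .
\]
Enumerate $\FF$ as $\bs^1,\bs^2,\dots$ so that $\sigma_k^*:=\sigma_{\bs^k}$ is non-decreasing, ties being ordered by $\sum_js_j$. The sets $\Lambda_m:=\{\bs^1,\dots,\bs^m\}$ are then downward closed. We look for a network $(\phi_\bs)_{\bs\in\Lambda_m}$, independent of $v$, for which the second of the sums
\begin{equation}\label{Phi}
S_mv:=\sum_{\bs\in\Lambda_m}v_\bs P_\bs,\qquad \Phi_mv:=\sum_{\bs\in\Lambda_m}v_\bs\phi_\bs
\end{equation}
approximates $v$ as well as the first.

The main result of \cite[Theorems 3.6 and 3.7]{DNP} concerns the Gaussian measure and assumes that
\begin{equation}\label{old}
\big(p_\bs(\theta)\sigma_\bs^{-1}\big)_{\bs\in\FF}\in\ell_q(\FF)\ \text{ for some }\theta\ge4/q,\qquad p_\bs(\theta):=\prod_j(1+s_j)^\theta .
\end{equation}
For $\|v\|_\bsi<\infty$ it gives the error $O((n/\log n)^{-1/q})$ with size $n$ and depth $O(n^{1/(\theta q)})$. For Jacobi measures and geometrically growing product weights, \cite[Theorem 4.5]{DNP} gives the same error with depth $O(\log n\log\log n)$.

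Our main results are the following. They hold for both kinds of measure, and the approximant keeps the form \eqref{Phi}.
\begin{itemize}
\item[(i)] The polynomials indexed by \emph{any} finite downward closed set $\Lambda$ are approximated within $\delta$ in operator norm by a network of size $C\ell^C|\Lambda|\delta^{-1/\ell}$ and depth $C\ell$, for every $\ell\in\NN$ (Theorem \ref{thm:lower-set}).
\item[(ii)] If $(\sigma_\bs^{-1})$ is in $\ell_q$, or only in weak $\ell_q$, then size $n$ and depth $C(1+1/q)$ give the error $O(n^{-1/q})$ (Theorem \ref{thm:rate}). Thus the factor $p_\bs(\theta)$, the logarithm and the growth of the depth are all removed.
\item[(iii)] If $\sigma^*_{2k}\le2^r\sigma_k^*$ for all $k$, then size $n$ and depth $C(1+r)$ give the error $O(1/\sigma_{n+1}^*)$, and no non-adaptive network of size $n$ does better than $1/\sigma_{n+1}^*$ on the unit ball. For $X=\RR$ this number is the Kolmogorov $n$-width of the ball. Moreover, a rate $n^{-r}$ requires depth at least $1+r/2$ (Theorem \ref{thm:opt}).
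\end{itemize}
Removing $p_\bs(\theta)$ changes the algebraic rate for functions of finite smoothness. For Gaussian Sobolev spaces of mixed smoothness, our exponent is five times the supremum of those allowed by \eqref{old}; see Subsection \ref{sec:sob}.

Let us compare (i) with the closest emulation result. Schwab and Zech \cite{SZ23} approximate each Hermite polynomial with index in $\Lambda$ within $\delta$. Their size is $|\Lambda|\log(1/\delta)$ times powers of the maximal degree and of the maximal support size in $\Lambda$, and their depth also grows with these two quantities. Marcati, Mari\'c, Schwab and Zech \cite{MMSZ} recently obtained a version with bounded network weights, and collocation is treated in \cite{Du}. The resulting rates lose logarithmic or small algebraic factors and use unbounded depth.

In our construction most outputs have only a fixed accuracy, but their errors are almost orthogonal. We write the polynomials in a window of consecutive degrees as a common oscillating factor times a slowly varying amplitude, so that accurate computations are shared within the window. The one multiplication needed for each individual degree is rounded at random, with the fine digits of the input serving as random numbers. A covering argument then reduces the multivariate problem to boundedly many multiplications per index. Several ingredients are known: digit extraction \cite{BMM}, multiplication at bounded depth \cite{PV}, accuracies adapted to the index \cite{SZ19}, steepest descent \cite{Sz}, the use of non-oscillatory amplitudes in fast polynomial transforms \cite{BY}, dithered rounding \cite{GS}, pairwise independent sampling \cite{CG}, and the probabilistic construction of dominating sets \cite[Chapter 1]{AS}. The lower bound on the depth is the counting argument of \cite{Ya,PV}.

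As in \cite{DNP}, the coefficients $v_\bs\in X$ are not discretized and do not count towards the size. We do not bound the magnitudes of the network weights and, unlike \cite{DNP}, we do not track the supports of the outputs. Our optimality statements concern networks that are independent of $v$.

Section \ref{sec:nn} collects facts about networks. Section \ref{sec:gauss} contains the construction, the main theorems and their applications for the Gaussian measure. Section \ref{sec:jac} treats Jacobi measures.

\medskip\noindent
{\bf Notation} \ We write $t_+:=\max\{t,0\}$ and $\supp\bs:=\{j:s_j>0\}$, and $\be^j$ is the $j$th unit sequence. A set $\Lambda\subset\FF$ is downward closed if $\bs'\le\bs\in\Lambda$ implies $\bs'\in\Lambda$. Positive constants $C,c$ may change from line to line and depend only on $\mu$, unless stated otherwise. The letter $\ell\in\NN$ denotes a depth parameter, and $F\lesssim G$ means $F\le C\ell^CG$. In particular, $(\log N)^C\lesssim N^{1/\ell}$ for $N\ge2$.

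\section{ReLU neural networks}\label{sec:nn}

We use the same class of networks as \cite{Ya,DNP}.

\begin{definition}
A ReLU neural network $\Phi$ of depth $L(\Phi)=L$ has $L-1$ hidden layers and an output layer. A hidden neuron applies $t\mapsto t_+$ to an affine function of the inputs and of the neurons in earlier layers. An output is such an affine function without activation. The size $W(\Phi)$ counts the nonzero coefficients and constant terms.
\end{definition}

Connections that skip layers can be removed by copying values forward, which multiplies the size by at most $CL$. So our results also hold without such connections.

It is convenient to compute with a discontinuous gate first. A \emph{circuit} is a finite acyclic computation on real inputs whose gates are affine functions and \emph{switches} $(t,u)\mapsto u\mathbf 1_{\{t\ge0\}}$. Its size is the number of gates and wires, and its depth is the length of its longest path. Comparisons, maxima, minima and definitions by cases take a bounded number of gates. Complex numbers are stored as pairs of reals.

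\begin{lemma}\label{lem:relu}
For a circuit of size $W$ and depth $L$ there are ReLU networks of size at most $CW$ and depth at most $CL$ whose outputs converge in $L_2(\mu)$ to those of the circuit. Each network output depends only on the inputs connected to the corresponding circuit output.
\end{lemma}

\begin{proof}
Realize affine gates by $t=t_+-(-t)_+$, and replace each switch by
\[
\big(u-\lambda(-t)_+\big)_+-\big(-u-\lambda(-t)_+\big)_+ .
\]
This expression has modulus at most $|u|$, and it equals the switch if $t\ge0$ or $\lambda|t|\ge|u|$. By induction over the gates, for each fixed input $\by$ all values are exact once $\lambda$ is large. They are also bounded by a multiple of $1+|\by|$, uniformly in $\lambda$. Let $\lambda\to\infty$ and use dominated convergence.
\end{proof}

\begin{lemma}\label{lem:digits}
Let $G$ be a real $2\times2$ matrix and $R\in\NN$. Circuits of size $C\ell R^{1/\ell}$ and depth $C\ell$ compute exactly:
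\begin{itemize}
\item[\rm(i)] the map $(n,u)\mapsto G^nu$, for $n\in\{0,\dots,R\}$ and $u\in\RR^2$;
\item[\rm(ii)] the map $t\mapsto\max\{n\le R:a_n\le t\}$ for $t\ge a_0$, if $u_0,u_1\in\RR^2$ are fixed and $a_n:=\langle u_1,G^nu_0\rangle$ increases for $0\le n\le R$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $B:=\lfloor R^{1/\ell}\rfloor+1$. For (ii), we maintain a pair $(k,G^ku_0)$, starting with $k=0$. For $i=\ell-1,\dots,0$ we test, in parallel for $0\le d<B$, whether $k+dB^i\le R$ and $\langle u_1,G^{dB^i}G^ku_0\rangle\le t$. Both inequalities are affine in the stored pair. Differences of consecutive test results indicate the largest successful $d$, and switches select the corresponding new pair. Each round has size $CB$ and bounded depth. For (i), maintain $(k,G^ku)$ and use the test $k+dB^i\le n$.
\end{proof}

\begin{definition}
Let $N\ge2$. A circuit is \emph{small} if its size is $\lesssim N^{1/\ell}$ and its depth is at most $C\ell$. A function $F(x)$ with $|F|\le N^C$ on an interval $I\subset[-N,N]$ is \emph{cheap} if, for every fixed $A$, a small circuit approximates it on $I$ within $N^{-A}$. Here the constants in the size and depth may depend on $A$. They are uniform in $N$, in $\ell$ and in any further parameters of $F$.
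\end{definition}

All exponents $A$ that we eventually use depend only on $\mu$.

\begin{lemma}\label{lem:cheap}
{\rm(i)} Small circuits compute exactly $\lfloor t\rfloor$ for $|t|\le N^C$, as well as $nu$ and $2^nu$ for integers $|n|\le N^C$ and arbitrary $u\in\RR$.

{\rm(ii)} The function $x$ and constants bounded by $N^C$ are cheap. Sums, products, real and imaginary parts, maxima and minima of boundedly many cheap functions are cheap. If $F$ is cheap, then so are $\exp F$ when $|\exp F|\le N^C$, $\log F$ when $F\ge N^{-C}$, and $\arccos F$ when $-1\le F\le1$.
\end{lemma}

\begin{proof}
We apply Lemma \ref{lem:digits} with $R\le N^C$ and with $\ell$ replaced by a suitable constant multiple of $\ell$. Negative ranges are handled by a shift. Claim (i) follows from the choices $G(u,u')=(u,u+u')$ and $G=2I$.

For (ii), let $h=N^{-A'}$. Rounding a factor to $h\ZZ$ and using (i) gives approximate products. Lemma \ref{lem:digits}(i), with $G=\ee^hI$ and with the rotation by $h$, gives the exponential on $h\ZZ+\ii h\ZZ$. Lemma \ref{lem:digits}(ii) with the same matrices gives $\log$ and $\arccos$ within $h$, after clipping the argument to the stated range. On the ranges in question these operations are H\"older continuous with exponent $1/2$ and constant $N^C$. It therefore suffices to compute the arguments within $h$ and to take $A'$ large in terms of $A$.
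\end{proof}

\begin{lemma}\label{lem:prod}
The product of $d$ integers of modulus at most $R$, $R\ge2$, is computed exactly by a circuit of size $\lesssim d^CR^{2/\ell}$ and depth at most $C\ell$.
\end{lemma}

\begin{proof}
By \cite{BCH,HAB}, the binary digits of the product of $n$ non-negative $n$-bit integers are computed by Boolean circuits with majority gates of size $n^{O(1)}$ and depth $O(1)$. Such gates are compositions of affine gates and switches. Take $n\le Cd\log R$. Lemma \ref{lem:cheap}(i) extracts the digits of the moduli in parallel and gives the parity of the number of negative factors. One affine gate and a choice of sign assemble the result.
\end{proof}

\section{Approximation in Bochner spaces with Gaussian measure}\label{sec:gauss}

In this section $\varrho(y)=(2\pi)^{-1/2}\ee^{-y^2/2}$ and the $P_k$ are the Hermite polynomials. We first study polynomials of neighbouring degrees, then construct the networks, and finally turn to optimality and applications.

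\subsection{A local representation of the Hermite polynomials}

We need a standard interpolation estimate.

\begin{lemma}\label{lem:interp}
Let $F$ be holomorphic and bounded by $B$ within distance $\rho$ of a real interval of length $h$. Interpolation at $\nu\ge2$ equidistant nodes, including the endpoints, has error at most $B(h/\rho)^\nu$ on the interval. The moduli of the Lagrange basis polynomials sum to at most $2^\nu$ there.
\end{lemma}

\begin{proof}
The divided differences of order $\nu$ are at most $\sup|F^{(\nu)}|/\nu!\le B\rho^{-\nu}$, which gives the error bound. For the nodes $0,\dots,n$ and $0\le t\le n$ we have $\prod_{j\ne i}|t-j|\le n!$. Hence the $i$th basis polynomial is bounded by $\binom ni$.
\end{proof}

The functions $h_k:=P_k\sqrt\varrho$ are orthonormal for Lebesgue measure. Put $I_N:=[-N,N]$.

\begin{lemma}\label{lem:local}
Let $N,K$ be integers with $1\le K\le N/2$. There are real numbers $\beta_j$ with $|\beta_j|\le C$, and functions $\varphi(x)\in[-\pi,\pi]$, $\Ee(x)>0$ and $E(x,z)\in\mathbb C$, with the following properties for $x\in I_N$.
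\begin{itemize}
\item[\rm(i)] For integers $0\le j\le K^{1/3}$,
\[
h_{K+j}(x)=\beta_j\re\big(\ee^{\ii j\varphi(x)}E(x,j)\big),\qquad|E(x,j)|\le C\Ee(x).
\]
\item[\rm(ii)] We have $\int_{I_N}\Ee^2\rd x\le C$, and $\Ee\le C$ on $[0,1/2]$. The function $\log\Ee$ is cheap, is bounded in modulus by $C\log N$, and has Lipschitz constant at most $N^C$.
\item[\rm(iii)] If $K\ge2^{12}$, then $E(x,\cdot)$ is holomorphic and bounded by $N^C$ for $|z|\le2K^{1/3}$.
\item[\rm(iv)] For $0\le k<N$ we have $\|h_k\|_{L_2(\UU\setminus I_N)}\le CN^{-4}$. The functions $h_k$, $h_k'$, $\log\varrho$ and $(\log\varrho)'$ are bounded by $N^C$ on $I_N$.
\item[\rm(v)] The functions $\varphi$ and $\log\varrho$ are cheap. For fixed $A$ and each $z\in[0,K^{1/3}]$, the function $E(\cdot,z)$ is approximated on $I_N$ within $N^{-A}$ by a circuit of size $\lesssim K^{1/6}N^{2/\ell}$ and depth at most $C\ell$. These constants may depend on $A$.
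\end{itemize}
\end{lemma}

\begin{proof}
{\bf Step 1.} We derive the representation. Put $\chi:=x/(2\sqrt K)$, let $\alpha\in[0,\pi]$ be the arccosine of the point of $[-1,1]$ nearest to $\chi$, and set
\[
f(\zeta):=2\chi\ee^{\ii\zeta}-\tfrac12\ee^{2\ii\zeta}-\ii\zeta-\chi^2-\tfrac12,\qquad
\zeta(t):=t+\ii\varepsilon_0(t-\alpha)\cos t,\quad0\le t\le\pi,
\]
where $\varepsilon_0\in(0,1)$ is a small absolute constant. The generating function of the Hermite polynomials gives
\[
P_k(x)=\frac{\sqrt{k!}}{2\pi\ii}\oint\ee^{xu-u^2/2}u^{-k-1}\rd u .
\]
The path $u=\sqrt K\ee^{\ii\zeta(t)}$ and its mirror image in the real axis together encircle the origin once. Integrating along them gives the identity in (i) with $\varphi:=-\alpha$ and
\begin{equation}\label{E}
E(x,z):=K^{1/4}\int_0^\pi\ee^{Kf(\zeta(t))-\ii z(\zeta(t)-\alpha)}\zeta'(t)\rd t,\qquad
\beta_j:=\frac{\sqrt{(K+j)!}\,\ee^{K/2}}{\pi(2\pi)^{1/4}K^{(K+j)/2+1/4}} .
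\end{equation}
Since $(K+j)!\le K!K^j\ee^{j^2/K}$, Stirling's formula shows that $\beta_j\le C$.

\medskip\noindent
{\bf Step 2.} We estimate the integrand. Suppose first that $|\chi|\le1$, and put
\[
\Delta:=\cos\alpha-\cos t=2\sin\tfrac{t+\alpha}2\sin\tfrac{t-\alpha}2,\qquad B:=\sin\alpha+|t-\alpha| .
\]
The number $\Delta$ has the sign of $t-\alpha$. Also $|\Delta|\ge c|t-\alpha|B$, because $\sin\frac{t+\alpha}2\ge\max\{\frac12\sin\alpha,\sin\frac{|t-\alpha|}2\}$. Direct computation gives
\[
\re f(t)=-\Delta^2,\qquad f'(\zeta)=2\ii\ee^{\ii\zeta}(\chi-\cos\zeta).
\]
Hence $|f''|\le CB$ on the segment from $t$ to $\zeta(t)$. For small $\varepsilon_0$, Taylor's formula yields
\begin{align*}
\re f(\zeta(t))&\le-\Delta^2-2\varepsilon_0|t-\alpha||\Delta|\cos^2t+C\varepsilon_0^2(t-\alpha)^2B\cos^2t\\
&\le-c(t-\alpha)^2B(B+\cos^2t)\le-c(t-\alpha)^2B .
\end{align*}
The last inequality holds since $B+\cos^2t\ge\sin t+\cos^2t\ge1$.

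If $\chi>1$, then $\alpha=0$ and $\re\ee^{\ii\zeta(t)}=\ee^{-\varepsilon_0t\cos t}\cos t\le1$. Passing from the parameter $1$ to $\chi$ therefore adds at most $2(\chi-1)-\chi^2+1=-(\chi-1)^2$ to $\re f(\zeta(t))$. The case $\chi<-1$ is symmetric.

Now put
\[
w:=(K\sin\alpha+K^{2/3})^{-1/2}\le K^{-1/3},\qquad d_x:=(|x|/2-\sqrt K)_+ .
\]
Then $K(t-\alpha)^2B\ge(t-\alpha)^2/w^2-1$. For $|z|\le2K^{1/3}$ we also have $|z(\zeta(t)-\alpha)|\le4|t-\alpha|/w$. So for these $z$ and all real $x$, the integrand in \eqref{E} has modulus at most
\begin{equation}\label{bump}
C\exp\big(-d_x^2-c(t-\alpha)^2/w^2\big).
\end{equation}

\medskip\noindent
{\bf Step 3.} We prove (i)--(iv). By \eqref{bump} and the identity $K\sin^2\alpha=(K-x^2/4)_+$,
\[
|E(x,z)|\le CK^{1/4}w\,\ee^{-d_x^2}\le C\Ee(x),\qquad
\Ee(x):=\big(1+(K-x^2/4)_+\big)^{-1/4}(1+d_x)^{-1}.
\]
We have $\Ee\le1$ and $\int_\RR\Ee^2\le2\pi+4$. The other assertions in (ii) follow from the formula for $\Ee$ and Lemma \ref{lem:cheap}. This proves (i)--(iii). Taking $j=0$ and $K=k$ in the estimates above gives
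\[
|h_k(x)|\le C\exp\big(-(|x|/2-\sqrt k)_+^2\big),\qquad x\in\RR,\ k\ge1,
\]
and this is also true for $k=0$. Together with $2h_k'=\sqrt kh_{k-1}-\sqrt{k+1}h_{k+1}$, it implies (iv).

\medskip\noindent
{\bf Step 4.} We prove (v); constants may now depend on $A$. Lemma \ref{lem:cheap} shows that $\alpha$, $w$ and $\log\varrho$ are cheap. Put $\tau:=1+\log N$, and let $C_1$ be large. By \eqref{bump}, at the cost of an error $N^{-A-1}$, we may output zero when $d_x>C_1\sqrt\tau$, and otherwise restrict the integral to
\[
[t_-,t_+]:=\{t\in[0,\pi]:|t-\alpha|\le C_1w\sqrt\tau\}.
\]
Let $t$ be complex and within distance $\rho:=1/(\tau\sqrt K)\le\sqrt2w$ of this interval. Then $|\zeta(t)-\alpha|\le Cw\sqrt\tau$ and $|\zeta'(t)|\le C$. Consequently
\[
K|f'(\zeta(t))|\le C\big(\sqrt Kd_x+Kw\sqrt\tau\sin\alpha+Kw^2\tau\big)\le C\tau\sqrt K .
\]
The exponent in \eqref{E} thus has derivative at most $C/\rho$. By \eqref{bump}, the integrand is bounded by $C$ in the whole neighbourhood.

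Divide $[t_-,t_+]$ into $\lceil CK^{1/6}\tau^{3/2}\rceil$ equal parts, each of length at most $\rho/2$. On each part integrate the interpolant with $\lceil C\tau\rceil$ nodes. By Lemma \ref{lem:interp}, the resulting error in $E$ is at most $N^{-A-2}$. The quadrature sum is $t_+-t_-$ times a fixed linear combination of values of the integrand, and the moduli of its coefficients sum to at most $N^C$. The nodes are fixed convex combinations of the cheap functions $t_\pm$, so each of these values is cheap. Hence $CK^{1/6}\tau^{5/2}$ small circuits in parallel, followed by one more, suffice.
\end{proof}

\subsection{Approximation by ReLU neural networks}\label{sec:main}

We begin with one variable. The additional input $u$ in the next lemma will allow us to form tensor products exactly.

\begin{lemma}\label{lem:uni}
Let $Q\ge2$ be a power of two. There are functions $g_k=2^{e_k}m_k$ on $\UU$, $k\in\NN$, where $e_k$ and $m_k$ are integer-valued step functions with $|e_k|\le(kQ)^C$ and $|m_k|\le CQ^2$, having the following properties.
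\begin{itemize}
\item[\rm(i)] $\int g_k\rd\mu=0$.
\item[\rm(ii)] $\big\|\sum_kc_k(g_k-P_k)\big\|_{L_2(\mu)}\le CQ^{-1}\big(\sum_kc_k^2\big)^{1/2}$ for all finite real sequences $(c_k)$.
\item[\rm(iii)] For every $n$, the map $(y,u)\mapsto\big(e_k(y),m_k(y),ug_k(y)\big)_{k=1}^n$ on $\UU\times\RR$ is computed exactly by a circuit of size $\lesssim nQ^{1/\ell}$ and depth at most $C\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
It is enough to obtain the size $\lesssim nQ^{3/\ell}$ for $\ell\ge48$, since $\ell$ can then be replaced by $48\ell$. Let $A$ be a large integer depending only on $\mu$. It will be fixed in Step 3.

\medskip\noindent
{\bf Step 1.} We define windows and random numbers. Partition $\NN$ into consecutive \emph{windows}
\[
\{K,\dots,K+\kappa^4-1\},\qquad\kappa:=\lfloor K^{1/12}\rfloor .
\]
Put $N_i:=Q^{2^i}$ for $i\ge0$. The \emph{level} of a window, and of its elements, is the least $i$ with $N_i\ge2K$. Writing $N=N_i$ for this $i$, we have for every $k$ in the window
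\begin{equation}\label{level}
k<N,\qquad Q\le N\le\max\{Q,4K^2\}\le CQ\kappa^{24}.
\end{equation}
Choose primes $p_i\in(N_i^A,2N_i^A]$, and put $M_0:=Q^A$ and $M_{i+1}:=M_ip_i^4$. Then $M_i\ge N_i^A$. Since $N_0\cdots N_i\le N_i^2$, we also have $M_{i+1}\le N_i^{9A+8}$. The \emph{cells of level $i$} are the intervals $[x,x+1/M_i)$ with $x\in M_i^{-1}\ZZ$. These partitions are nested.

Fix a level $i$ and write $p=p_i$. Let $I$ be the union of the cells of this level that lie in $I_N$. For $y\in I$, let $x=x(y)$ be the left endpoint of its cell, and let $\omega_1,\dots,\omega_4$ be the base-$p$ digits of $\lfloor M_{i+1}(y-x)\rfloor$. For $k$ of level $i$ put
\[
U_k:=\frac{(\omega_1+k\omega_2)\bmod p}p,\qquad V_k:=\frac{(\omega_3+k\omega_4)\bmod p}p .
\]
Under normalized Lebesgue measure on a cell, the four digits are independent and uniform. If $k\ne k'$ both have level $i$, then $k-k'$ is invertible modulo $p$. Hence $U_k,V_k,U_{k'},V_{k'}$ are independent and uniform on $\{0,1/p,\dots,(p-1)/p\}$.

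\medskip\noindent
{\bf Step 2.} We describe the accurate computations in one window, using Lemma \ref{lem:local} with its $K$ and $N$. By rounding an approximation of $\log_2(\Ee/\sqrt\varrho)$, a small circuit computes an integer $e(x)$, $|e(x)|\le N^C$, such that
\[
\lambda(x):=2^{e(x)}\sqrt{\varrho(x)}\in[\Ee(x)/4,\,4\Ee(x)].
\]
The function $1/\lambda=\exp(-e\log2-\frac12\log\varrho)$ is cheap. Write an index of the window as $k=K+j'+j''$, where $j'\in\{0,\kappa^3,\dots,(\kappa-1)\kappa^3\}$ and $0\le j''<\kappa^3$. We compute numbers $Y_k(x)$ and $Z_k(x)$ with
\begin{equation}\label{YZ}
\Big|Y_k-\beta_{j'+j''}\frac{\ee^{\ii j'\varphi(x)}E(x,j'+j'')}{\lambda(x)}\Big|\le N^{-A},\qquad
\big|Z_k-\ee^{\ii j''\varphi(x)}\big|\le N^{-A}.
\end{equation}
All the $Z_k$ are obtained from $\kappa^3$ small circuits. If $\kappa=1$, the single $Y_k$ comes from Lemma \ref{lem:local}(v). If $\kappa\ge2$, then for each $j'$ we interpolate $z\mapsto\ee^{\ii j'\varphi}E(x,z)/\lambda$ on $[j',j'+\kappa^3]$ at $\nu$ nodes. By Lemma \ref{lem:local}(iii) and Lemma \ref{lem:interp} with $\rho=\kappa^4$, the error is at most $N^C\kappa^{-\nu}$. We may therefore take $\nu=\lceil C\log N/\log\kappa\rceil$. Then $2^\nu\le N^C$, so it suffices to know the values at the nodes within a fixed negative power of $N$. Moreover, $\nu\le C\log Q$ by \eqref{level}.

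There are $\kappa\nu$ nodes in total, and $K^{1/6}\le4\kappa^2$. Each $Y_k$ is a fixed linear combination of $\nu$ values at nodes. By Lemma \ref{lem:local}(v), \eqref{level} and $\ell\ge48$, the size used for the window is
\begin{equation}\label{wcost}
\lesssim\kappa^3N^{2/\ell}\log Q+\kappa^4\log Q\lesssim\kappa^4Q^{3/\ell}.
\end{equation}
Lemma \ref{lem:local}(i) and \eqref{YZ} give
\begin{equation}\label{factor}
|Y_k|+|Z_k|\le C,\qquad|h_k(x)-\lambda(x)\re(Y_kZ_k)|\le C\lambda(x)N^{-A}.
\end{equation}

\medskip\noindent
{\bf Step 3.} We round the two factors. For $z\in\mathbb C$ put $[z]_U:=\lfloor Q\re z+U\rfloor+\ii\lfloor Q\im z+U\rfloor$. On $I$ define
\[
m_k:=\re\big([Y_k]_{U_k}[Z_k]_{V_k}\big),\qquad e_k:=e(x)-2\log_2Q,
\]
and put $m_k=e_k=0$ outside $I$. Let $\tilde g_k:=2^{e_k}m_k$. Let $G_k:=\tilde g_k\sqrt{\varrho(x)}=\lambda(x)Q^{-2}m_k$ on $I$, extended by zero. Denote by $\bar G_k$ the Lebesgue average of $G_k$ over each cell of level $i$, and put $\xi_k:=G_k-\bar G_k$. In Steps 3 and 4, $\|\cdot\|$ is the Lebesgue $L_2$-norm, and $C_0$ denotes exponents independent of $A$.

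We have $|[z]_U-Qz|\le\sqrt2$. The identity $\sum_{l=0}^{p-1}\lfloor t+l/p\rfloor=\lfloor pt\rfloor$ shows that the mean of $[z]_U$ differs from $Qz$ by at most $\sqrt2/p$. The numbers $Y_k,Z_k$ are constant on each cell, and $U_k,V_k$ are independent there. Thus \eqref{factor} implies
\begin{equation}\label{noise}
|m_k|\le CQ^2,\qquad|\xi_k|\le C\lambda(x)/Q,\qquad|\bar G_k-h_k(x)|\le N^{C_0-A}\quad\text{on }I .
\end{equation}
For large $A$, Lemma \ref{lem:local}(ii) gives $\lambda(x)\le C\Ee(y)$, and hence $\|\xi_k\|\le C/Q$.

\emph{The functions $\xi_k$, $k\in\NN$, are orthogonal for Lebesgue measure.} Indeed, two of them of the same level are independent and have mean zero on each cell. If $k$ has a lower level than $k'$, then $\xi_k$ is constant on each cell of the level of $k'$, and $\xi_{k'}$ has mean zero there.

Define $\eta_k$ by
\[
\tilde g_k\sqrt\varrho=h_k+\xi_k+\eta_k .
\]
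For $y\in I$, Lemma \ref{lem:local}(ii), (iv), the bound \eqref{noise} and $|y-x|\le N^{-A}$ give
\[
|\eta_k(y)|\le|G_k(y)|\,\big|\sqrt{\varrho(y)/\varrho(x)}-1\big|+|\bar G_k(y)-h_k(x)|+|h_k(x)-h_k(y)|\le N^{C_0-A}.
\]
Outside $I$ we have $\eta_k=-h_k$, and $I_N\setminus I$ has length at most $2N^{-A}$. In addition,
\[
\Big|\int\xi_kh_0\rd y\Big|=\Big|\int_I\xi_k(y)\big(h_0(y)-h_0(x)\big)\rd y\Big|\le N^{C_0-A}.
\]
Now $\int\tilde g_k\rd\mu=\int(\xi_k+\eta_k)h_0\rd y$. Using Lemma \ref{lem:local}(iv) once more, we can fix $A$ so that
\begin{equation}\label{bias}
\|\eta_k\|+\Big|\int\tilde g_k\rd\mu\Big|\le CN^{-4}.
\end{equation}

\medskip\noindent
{\bf Step 4.} We correct the mean and prove (i) and (ii). Let $J:=[0,N^{-4})$, so that $\mu(J)\asymp N^{-4}$. By Lemma \ref{lem:local}(ii), $|\tilde g_k|\le C$ on $J$. With \eqref{bias}, this gives $|\int_{\UU\setminus J}\tilde g_k\rd\mu|\le2^{e_*}\mu(J)$ for an integer $e_*$ depending only on $\mu$. On $J$ we redefine $e_k:=e_*$, and we let $m_k$ be $1$ to the left of a point $t_k$ and $-1$ from $t_k$ on. By the intermediate value theorem, $t_k$ can be chosen so that $g_k:=2^{e_k}m_k$ has mean zero.

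This changes $\tilde g_k$ by at most $CN^{-2}$ in $L_2(\mu)$. By \eqref{level} and \eqref{bias},
\[
(g_k-P_k)\sqrt\varrho=\xi_k+\eta_k',\qquad\|\eta_k'\|\le CN^{-2}\le\frac C{Qk}.
\]
Claim (ii) follows from orthogonality for the $\xi_k$ and from the Cauchy--Schwarz inequality for the $\eta'_k$. The bound $|e_k|\le(kQ)^C$ follows from \eqref{level}.

\medskip\noindent
{\bf Step 5.} We prove (iii). For each window, small circuits compute $x$, the digits $\omega_1,\dots,\omega_4$, and the residues modulo $p$ of
\[
\omega_1+(K+j')\omega_2,\qquad\omega_3+(K+j')\omega_4,\qquad j''\omega_2,\qquad j''\omega_4 .
\]
The function $e_k$ is the same for all $k$ in the window, so one more small circuit gives $2^{e_k}u$. These are at most $C\kappa^3$ small circuits, whose total size obeys \eqref{wcost}.

For an individual $k$, each of $U_k,V_k$ now takes one addition and one comparison. The integer $m_k$ and the product $m_k\cdot2^{e_k}u$ take four floors, three multiplications by integers bounded by $CQ^2$, and comparisons of $y$ with boundedly many constants. By Lemma \ref{lem:cheap}(i), with $Q$ in place of $N$, the size for this $k$ is $\lesssim Q^{1/\ell}$.

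A window thus has size $\lesssim\kappa^4Q^{3/\ell}$ and uses boundedly many stages, each of depth $C\ell$. The windows meeting $\{1,\dots,n\}$ work in parallel and have total length at most $2n$.
\end{proof}

We now pass to an arbitrary number of variables.

\begin{theorem}\label{thm:lower-set}
Let $\Lambda\subset\FF$ be finite and downward closed, let $0<\delta\le1$ and let $\ell\in\NN$. There is a ReLU neural network $\bphi=(\phi_\bs)_{\bs\in\Lambda}$ with the following properties.
\begin{itemize}
\item[\rm(i)] It has at most $|\Lambda|$ inputs, and $\phi_\bs$ depends only on the $y_j$ with $j\in\supp\bs$.
\item[\rm(ii)] $W(\bphi)\le C\ell^C|\Lambda|\delta^{-1/\ell}$.
\item[\rm(iii)] $L(\bphi)\le C\ell$.
\item[\rm(iv)] For every $X$ and all $x_\bs\in X$,
\[
\Big\|\sum_{\bs\in\Lambda}x_\bs(\phi_\bs-P_\bs)\Big\|_{\Ll}\le\delta\Big(\sum_{\bs\in\Lambda}\|x_\bs\|_X^2\Big)^{1/2}.
\]
\end{itemize}
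The constant $C$ depends only on $\mu$.
\end{theorem}

\begin{proof}
By expansion in an orthonormal basis of $X$, it suffices to treat $X=\RR$. It also suffices to obtain the error $C\delta$ with size $\lesssim|\Lambda|\delta^{-4/\ell}$, since $\delta$ and $\ell$ can then be rescaled.

Let $\mathcal S:=\{\supp\bs:\bs\in\Lambda\}$. This family is closed under taking subsets. For $S\in\mathcal S$ put $\Lambda^S:=\{\bs\in\Lambda:\supp\bs=S\}$ and $n_S:=|\Lambda^S|$. Let $\mathcal H$ be the space of univariate functions in $L_2(\mu)$ with mean zero, and let $\mathcal H_S$ be its Hilbert tensor power in the variables $y_j$, $j\in S$. The spaces $\mathcal H_S$ are mutually orthogonal, and $P_\bs\in\mathcal H_{\supp\bs}$. By Lemma \ref{lem:uni}(i), (ii), the rule $T_QP_k:=g_k$ defines an operator on $\mathcal H$ with $\|T_Q-\mathrm{Id}\|\le C/Q$.

\medskip\noindent
{\bf Step 1.} We treat one support $S$, with $|S|=d\ge1$, allowing a loss that is polynomial in $d$. Choose $Q\le Cd/\delta$ with $\|T_Q-\mathrm{Id}\|\le\delta/(2d)$, and put
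\[
f_\bs:=\prod_{j\in S}g_{s_j}(y_j)=T_Q^{\otimes d}P_\bs,\qquad\bs\in\Lambda^S.
\]
Then $\|T_Q^{\otimes d}-\mathrm{Id}\|\le(1+\delta/(2d))^d-1\le\delta$.

A \emph{line in direction $j\in S$} is a maximal subset of $\Lambda^S$ whose elements differ only in the $j$th coordinate. On a line of length $n$, this coordinate runs through $1,\dots,n$. Call the line \emph{long} if all the other coordinates are at most $n$. Every $\bs\in\Lambda^S$ lies on a long line, namely the one in the direction of a largest coordinate.

On a long line we compute $e_{s_i}(y_i)$ and $m_{s_i}(y_i)$ for $i\in S\setminus\{j\}$. By Lemma \ref{lem:uni}(iii) this takes size $\lesssim dnQ^{1/\ell}$. Lemmas \ref{lem:prod} and \ref{lem:cheap}(i) then give
\[
u:=\prod_{i\ne j}g_{s_i}(y_i)=2^{\sum_{i\ne j}e_{s_i}(y_i)}\prod_{i\ne j}m_{s_i}(y_i)
\]
exactly, with size $\lesssim d^CQ^{4/\ell}+(dnQ)^{1/\ell}$. One more use of Lemma \ref{lem:uni}(iii), with this $u$, gives all the $f_\bs$ on the line. The lengths of all lines add up to $dn_S$. Hence there is an integer $t\ge1$, depending only on $\mu$, such that $(f_\bs)_{\bs\in\Lambda^S}$ is computed exactly with depth $C\ell$ and size
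\begin{equation}\label{Scost}
\lesssim(1+|S|)^{t-1}n_S\,\delta^{-4/\ell}.
\end{equation}
With $f_{\boldsymbol0}:=1$, this also holds for $S=\emptyset$.

\medskip\noindent
{\bf Step 2.} We find a family $\mathcal B\subset\mathcal S$ such that every $S\in\mathcal S$ contains some $B\in\mathcal B$ with $|S\setminus B|\le t$, and
\begin{equation}\label{cover}
\sum_{B\in\mathcal B}(1+|B|)^{t-1}n_B\le C|\Lambda| .
\end{equation}
Select each $B\in\mathcal S$ independently with probability $(1+|B|)^{1-t}$. Then add every $S$ that has no selected subset of the required kind. The empty set is always selected, so no $S$ with $|S|\le t$ is added. If $|S|=d>t$, then $S$ has at least $(d/t)^t$ subsets of size $d-t$, and each is selected with probability at least $d^{1-t}$. So $S$ is added with probability at most $\exp(-d/t^t)$. The expectation of the sum in \eqref{cover} is therefore at most
\[
\Big(1+\sup_{d\ge0}(1+d)^{t-1}\ee^{-d/t^t}\Big)\sum_{S\in\mathcal S}n_S=C|\Lambda| .
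\]
Some outcome satisfies \eqref{cover}.

\medskip\noindent
{\bf Step 3.} We assemble the circuit. Apply Step 1 only to the supports in $\mathcal B$. By \eqref{Scost} and \eqref{cover}, this takes size $\lesssim|\Lambda|\delta^{-4/\ell}$. Next take the system $(g_k)$ for a $Q\le C/\delta$ with $\|T_Q-\mathrm{Id}\|\le\delta$. For each $S\in\mathcal S$ fix $B$ as in Step 2, and put
\[
\tilde\phi_\bs:=f_{\bs|B}\prod_{j\in S\setminus B}g_{s_j}(y_j),\qquad\bs\in\Lambda^S.
\]
Here $\bs|B\in\Lambda^B$ is obtained by setting the coordinates outside $B$ to zero.

We multiply in the coordinates of $S\setminus B$ one at a time. Suppose that the coordinates in $B'$, where $B\subset B'\subset S$, have been treated, and that $j$ comes next. The restrictions of $\Lambda^S$ to $B'\cup\{j\}$ number at most $n_S$. Since $\Lambda$ is downward closed, they form disjoint sets $\{\bs'+k\be^j:1\le k\le n(\bs')\}$, where $\bs'$ runs through the restrictions to $B'$. For each $\bs'$ we apply Lemma \ref{lem:uni}(iii), taking for $u$ the product already computed for $\bs'$. There are at most $t$ such stages. So all $\tilde\phi_\bs$, $\bs\in\Lambda^S$, are computed exactly with additional size $\lesssim n_S\delta^{-1/\ell}$ and additional depth $C\ell$. Summing over $S$ gives the required size.

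\medskip\noindent
{\bf Step 4.} We estimate the error. On $\Lambda^S$, the map $P_\bs\mapsto\tilde\phi_\bs$ is given by a tensor product of at most $t+1$ operators, each within $\delta$ of the identity. This product maps $\mathcal H_S$ into itself and is within $(1+\delta)^{t+1}-1\le C\delta$ of the identity. By the orthogonality of the spaces $\mathcal H_S$,
\[
\Big\|\sum_{\bs\in\Lambda}x_\bs(\tilde\phi_\bs-P_\bs)\Big\|_{L_2(\mu)}^2
=\sum_{S\in\mathcal S}\Big\|\sum_{\bs\in\Lambda^S}x_\bs(\tilde\phi_\bs-P_\bs)\Big\|_{L_2(\mu)}^2\le C\delta^2\sum_{\bs\in\Lambda}x_\bs^2 .
\]
Lemma \ref{lem:relu} gives a ReLU network with $\sum_\bs\|\phi_\bs-\tilde\phi_\bs\|^2_{L_2(\mu)}\le\delta^2$. This adds at most $\delta$ to the error in operator norm. Finally, the output $\phi_\bs$ is connected only to variables in $\supp\bs$, and each input $y_j$ corresponds to an element $\be^j\in\Lambda$.
\end{proof}

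Our main approximation theorem follows. It involves no summability assumption on the weight.

\begin{theorem}\label{thm:main}
Let $\bsi$ be a weight, $r>0$ and $0<\varepsilon\le1$. For every $m\in\NN$ there is a ReLU neural network $\bphi_m=(\phi_\bs)_{\bs\in\Lambda_m}$ with the following properties.
\begin{itemize}
\item[\rm(i)] It is independent of $v$ and $X$.
\item[\rm(ii)] It has $m$ outputs and at most $m$ inputs, and $\phi_\bs$ depends only on the $y_j$ with $j\in\supp\bs$.
\item[\rm(iii)] $W(\bphi_m)\le C(1+r)^C\varepsilon^{-1/2}m$.
\item[\rm(iv)] $L(\bphi_m)\le C(1+r)$.
\item[\rm(v)] For every $v\in\Ll$,
\begin{equation}\label{inst}
\|S_mv-\Phi_mv\|_{\Ll}\le\varepsilon\Big(\sum_{k=1}^m(k/m)^{2r}\|v_{\bs^k}\|_X^2\Big)^{1/2}.
\end{equation}
Consequently,
\begin{equation}\label{worst}
\|v-\Phi_mv\|_{\Ll}\le\Big(\frac1{\sigma^*_{m+1}}+\varepsilon\max_{k\le m}\frac{(k/m)^r}{\sigma_k^*}\Big)\|v\|_\bsi .
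\end{equation}
\end{itemize}
The constant $C$ depends only on $\mu$.
\end{theorem}

\begin{proof}
Put $\ell:=\lceil2(r+1)\rceil$. For $0\le i\le\log_2m$, apply Theorem \ref{thm:lower-set} to $\Lambda_{\lfloor2^{-i}m\rfloor}$ with $\delta_i:=\varepsilon2^{-(i+1)(r+1)}$. Keep the outputs $\phi_{\bs^k}$ with $2^{-i-1}m<k\le2^{-i}m$, and run these networks in parallel. The total size is at most
\[
C\ell^C\sum_{i\ge0}2^{-i}m\,\varepsilon^{-1/2}2^{(i+1)/2},
\]
which proves (i)--(iv). In the $i$th block we have $\delta_i\le\varepsilon2^{-i-1}(k/m)^r$. This block therefore contributes at most $2^{-i-1}$ times the right-hand side of \eqref{inst}, and summing over $i$ proves \eqref{inst}. Parseval's identity gives $\|v-S_mv\|_{\Ll}\le\|v\|_\bsi/\sigma_{m+1}^*$, and \eqref{worst} follows.
\end{proof}

\begin{theorem}\label{thm:rate}
Let $0<q<\infty$, and let $\bsi$ be a weight with
\[
\|\bsi^{-1}\|_{q,\infty}:=\sup_kk^{1/q}/\sigma_k^*<\infty .
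\]
This holds in particular if $(\sigma_\bs^{-1})\in\ell_q(\FF)$. For every $n\in\NN$ there are $m\le n$ and a ReLU neural network, independent of $v$, of size at most $n$ and depth at most $C(1+1/q)$, such that
\[
\|v-\Phi_mv\|_{\Ll}\le C_q\|\bsi^{-1}\|_{q,\infty}\|v\|_\bsi\,n^{-1/q}.
\]
The constant $C_q$ depends only on $q$ and $\mu$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:main} with $r=1/q$, $\varepsilon=1$ and the largest $m$ for which the bound in (iii) is at most $n$. The bracket in \eqref{worst} is at most $2\|\bsi^{-1}\|_{q,\infty}m^{-1/q}$. If $m=0$, then $n\le C_q$, and we use $\Phi_0v:=0$ and $\|v\|_{\Ll}\le\|v\|_\bsi/\sigma_1^*$.
\end{proof}

\subsection{Optimality of the size and the depth}\label{sec:opt}

For the lower bounds we allow arbitrary coefficients in place of the $v_\bs$. Put
\[
R_{n,L}(\bsi):=\inf_{(\phi_i)}\ \sup_{\|v\|_\bsi\le1}\ \inf_{x_i\in X}\Big\|v-\sum_ix_i\phi_i\Big\|_{\Ll},
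\]
where $(\phi_i)$ runs through all ReLU networks of size at most $n$ and depth at most $L$.

\begin{theorem}\label{thm:opt}
Let $\bsi$ be a weight.
\begin{itemize}
\item[\rm(i)] For all $n$ and $L$, we have $R_{n,L}(\bsi)\ge1/\sigma_{n+1}^*$.
\item[\rm(ii)] For all $n$ and $L$, we have $R_{n,L}(\bsi)\ge c\,\sigma_{2\be^1}^{-1}(n+1)^{-2(L-1)}$.
\item[\rm(iii)] Suppose that $\sigma_{2k}^*\le2^r\sigma_k^*$ for all $k$. Then the networks of Theorem \ref{thm:main} satisfy
\[
\|v-\Phi_mv\|_{\Ll}\le(1+4^r\varepsilon)\|v\|_\bsi/\sigma_{m+1}^* .
\]
For $L\ge C(1+r)$ and all $n$, we have $1/\sigma_{n+1}^*\le R_{n,L}(\bsi)\le C_r/\sigma_{n+1}^*$.
\end{itemize}
\end{theorem}

\begin{proof}
For the lower bounds we may assume $X=\RR$: take $v$ with values in a one-dimensional subspace and project onto it.

(i) A network of size $n$ has at most $n$ nonzero outputs. Some $v$ in the span of the $P_\bs$, $\bs\in\Lambda_{n+1}$, with $\|v\|_\bsi=1$ is orthogonal to all of them. Its $L_2$-norm is at least $1/\sigma_{n+1}^*$.

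(ii) Take $v=P_2(y_1)/\sigma_{2\be^1}$, and fix all variables except $y_1\in[-1/2,1/2]$. On an interval where all earlier neurons are affine, the next layer creates at most $n$ breakpoints. So all outputs are affine on the parts of a common partition into at most $M:=(n+1)^{L-1}$ intervals, of lengths $l_i$ say. The density is bounded below on $[-1/2,1/2]$, and $P_2$ is a quadratic. Hence the squared error in $y_1$ is at least $c\sum_il_i^5\ge cM^{-4}$. Now integrate over the other variables.

(iii) The assumption gives $\sigma_j^*\le(2j/k)^r\sigma_k^*$ for $k\le j$. So the maximum in \eqref{worst} is at most $4^r/\sigma_{m+1}^*$. Take $\varepsilon=1$ and choose $m$ as in the proof of Theorem \ref{thm:rate}. Then $n+1\le C_r(m+1)$, and hence $\sigma_{n+1}^*\le C_r\sigma_{m+1}^*$.
\end{proof}

Weights with $\sigma_k^*=k^{1/q}$ show that the rate in Theorem \ref{thm:rate} is exact. By (ii), this rate requires $L\ge1+1/(2q)$ for every weight, so the order of the depth is exact as well.

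\subsection{Application to elliptic PDEs with lognormal inputs}

\begin{theorem}
Let $u$ solve \eqref{pde} with the lognormal coefficient in \eqref{inputs}. Suppose that $\rho_j>0$, $(\rho_j^{-1})\in\ell_q(\NN)$ for some $0<q<\infty$, and $\|\sum_j\rho_j|\psi_j|\|_{L_\infty(D)}<\infty$. Then for every $n$ there is a ReLU neural network, depending only on $n$, $q$ and $(\rho_j)$, of size at most $n$ and depth at most $C(1+1/q)$, for which $\|u-\Phi_mu\|_{\mathcal L_2(V)}=O(n^{-1/q})$.
\end{theorem}

\begin{proof}
Fix an integer $\eta>2/q$, and rescale $(\rho_j)$ so that the norm in the assumption is less than $\log2/\sqrt\eta$. Put
\[
\sigma_\bs^2:=\prod_j\sum_{l=0}^\eta\binom{s_j}l\rho_j^{2l}.
\]
By \cite[Theorems 3.3, 4.2 and Lemma 5.1]{BCDM}, we have $\|u\|_\bsi<\infty$ and $(\sigma_\bs^{-1})\in\ell_q(\FF)$. This family is increasing, so Theorem \ref{thm:rate} applies. The sequence $(\rho_j)$ on which the network depends is understood to be the rescaled one.
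\end{proof}

The holomorphic functions of \cite[Section 3.4]{DNP} are handled there through a weight satisfying \eqref{old}, so Theorem \ref{thm:rate} applies to them as well.

\subsection{Application to Gaussian Sobolev spaces}\label{sec:sob}

All the preceding proofs also apply on $\UU^d$, with $\FF$ replaced by $\NN_0^d$. The doubling condition in Theorem \ref{thm:opt}(iii) holds whenever
\begin{equation}\label{doubling}
\sigma_{\bs+(s_1+1)\be^1}\le2^r\sigma_\bs\quad\text{for all }\bs .
\end{equation}
Indeed, replacing $s_1$ by $2s_1$ and by $2s_1+1$ produces from $\Lambda_k$ a set of $2k$ distinct indices, each of weight at most $2^r\sigma_k^*$.

On $\RR^d$, the weight $\sigma_\bs=p_\bs(r)$ defines the Gaussian Sobolev space of mixed smoothness $2r$, and it satisfies \eqref{doubling}. The hyperbolic cross $\{\bs:p_\bs(1)\le\xi\}$ has cardinality of order $\xi(\log\xi)^{d-1}$. Theorem \ref{thm:opt} therefore gives
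\[
R_{n,L}(\bsi)\asymp n^{-r}(\log n)^{r(d-1)},\qquad n\ge2,\quad L\ge C(1+r),
\]
with constants of equivalence depending on $r$ and $d$. For this weight, condition \eqref{old} can hold only if $1/q<r/5$.

On $\RR^\infty$, let $\sigma_\bs^2=1+\sum_js_j/\lambda_j$ with $0<\lambda_j\to0$. These weights define the first-order Gaussian Sobolev spaces used in \cite{AGM} to study Lipschitz operators. Restriction to the first $d\ge q/2$ coordinates shows that $(\sigma_\bs^{-1})\notin\ell_q$ for every finite $q$, so \eqref{old} never holds. However, \eqref{doubling} holds with $4^r=2+1/\lambda_1$. Hence $R_{n,L}(\bsi)\asymp1/\sigma_{n+1}^*$ at a depth independent of $n$.

\section{Approximation in Bochner spaces with Jacobi measure}\label{sec:jac}

Now let $\varrho(x)=c_{a,b}(1-x)^a(1+x)^b$ on $[-1,1]$, where $a,b>-1$. In terms of the classical Jacobi polynomials, $P_k=c_kP_k^{(a,b)}$ with $c_0=1$ and $c_k\asymp\sqrt k$ for $k\ge1$. Only the local representation needs a new proof.

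\subsection{A local representation of the Jacobi polynomials}

We use two estimates from \cite[Theorems 7.32.1 and 7.32.2]. For $k\ge1$,
\begin{equation}\label{szego}
\max_{[-1,1]}|P_k^{(a,b)}|\le Ck^{\max\{a,b,-1/2\}},\qquad
|P_k^{(a,b)}(\cos\alpha)|\le Ck^a\quad(0\le\alpha\le\pi/k).
\end{equation}
By symmetry, the second estimate holds with $k^b$ near $\alpha=\pi$.

\begin{lemma}\label{lem:localJ}
There is $A_0=A_0(a,b)\ge1$ such that Lemma \ref{lem:local} holds for the Jacobi measure with $I_N:=[-1+N^{-A_0},1-N^{-A_0}]$.
\end{lemma}

\begin{proof}
For large $A_0$, claim (iv) follows from the first estimate in \eqref{szego} and Markov's inequality for derivatives of polynomials. Put
\[
a_*:=\min\{a,b,-1/2\}>-1,\qquad\Ee(x):=(1-x^2)^{a_*/2}.
\]
Then (ii) holds, and $\log\varrho$ is cheap. Write $x=\cos\alpha$ with $0<\alpha<\pi$.

\medskip\noindent
{\bf Step 1.} We derive an integral formula. The formulas of Rodrigues and Cauchy give, for $k\ge1$,
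\[
P_k^{(a,b)}(x)=\frac1\pi\im\int_\Gamma\Big(\frac{t^2-1}{2(t-x)}\Big)^k\frac{G(t)}{t-x}\rd t,\qquad
G(t):=\Big(\frac{1-t}{1-x}\Big)^a\Big(\frac{1+t}{1+x}\Big)^b .
\]
The powers are principal, and $\Gamma$ runs from $1$ to $-1$ through the upper half-plane. The contour may pass through $\pm1$ because the integrand tends to zero there. For $|u|<1$ put
\[
R(u):=\sqrt{1-u}\,\sqrt{1-u\ee^{2\ii\alpha}},\qquad t_\pm(u):=u\ee^{\ii\alpha}\pm R(u).
\]
These satisfy
\begin{equation}\label{roots}
(t-t_+)(t-t_-)=t^2-1-2u\ee^{\ii\alpha}(t-x).
\end{equation}
As $u$ runs through $[0,1]$, the point $t_\pm$ moves from $\pm1$ to $\ee^{\ii\alpha}$. By \eqref{roots} it is not real for $u>0$, so it stays in the upper half-plane. Differentiating the equation for the roots gives $\mathrm dt_\pm/(t_\pm-x)=\pm\ee^{\ii\alpha}\mathrm du/R$. Taking for $\Gamma$ the union of these two arcs, we obtain
\begin{equation}\label{jac}
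P_k^{(a,b)}(x)=\frac1\pi\im\Big(\ee^{\ii(k+1)\alpha}\int_0^1u^kF(u)\rd u\Big),\qquad F:=\frac{G(t_+)+G(t_-)}R .
\end{equation}

\medskip\noindent
{\bf Step 2.} We estimate $F(u)$ for $0<u<1$. Put $s:=1-u$ and $B:=2+2s/\sin\alpha$. From $|1-u\ee^{2\ii\alpha}|^2=s^2+4u\sin^2\alpha$ we get
\[
s\sin\alpha\le|R|^2\le(s+\sin\alpha)^2,\qquad|t_\pm-\ee^{\ii\alpha}|\le2s+\sin\alpha .
\]
For $t=t_\pm$ consider $q_1:=|1-t|/|1-\ee^{\ii\alpha}|$ and $q_2:=|1+t|/|1+\ee^{\ii\alpha}|$. Both denominators are at least $\sin\alpha$, so $q_1,q_2\le B$. By \eqref{roots} at $t=\pm1$, the two values of each $q_i$ have product $u$. Hence $q_1,q_2\ge u/B$. Also $\max\{q_1,q_2\}\ge1/2$, since $|1-t|+|1+t|\ge2$. Now $\sqrt{\varrho(x)}|G(t)|$ is a constant multiple of $q_1^aq_2^b$, and $a,b>-1$. Therefore
\begin{equation}\label{Fbound}
\sqrt{\varrho(x)}\,|F(u)|\le CB^Cu^{-1}(s\sin\alpha)^{-1/2}.
\end{equation}

\medskip\noindent
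{\bf Step 3.} We prove (i) and (iii). Put $\beta_j:=c_{K+j}/(\pi\sqrt K)\asymp1$ and
\[
E_0(x,z):=-\ii\sqrt{K\varrho(x)}\,\ee^{\ii(K+1)\alpha}\int_0^1u^{K+z}F(u)\rd u .
\]
By \eqref{jac}, $h_{K+j}(x)=\beta_j\re(\ee^{\ii j\alpha}E_0(x,j))$. By \eqref{Fbound}, $E_0(x,\cdot)$ is holomorphic and bounded by $N^C$ for $\re z>1-K$.

If $\sin\alpha\ge1/K$, take $\varphi:=\alpha$ and $E:=E_0$. Then $B\le2(1+Ks)$, and
\[
|E(x,j)|\le C\sqrt{\frac K{\sin\alpha}}\int_0^1\ee^{-Ks}(1+Ks)^Cs^{-1/2}\rd s\le\frac C{\sqrt{\sin\alpha}}\le C\Ee(x).
\]

If $\sin\alpha<1/K$, let $\varphi\in\{0,\pi\}$ be nearest to $\alpha$, so that $|\alpha-\varphi|\le\pi/(2K)$. Put
\[
E_1(x,z):=\ee^{\ii z(\alpha-\varphi)}E_0(x,z),\qquad E(x,z):=\tfrac12\big(E_1(x,z)+\overline{E_1(x,\bar z)}\big).
\]
Claim (iii) still holds. Since $\ee^{\ii j\varphi}=\pm1$, we have $h_{K+j}(x)=\beta_j\ee^{\ii j\varphi}E(x,j)$. The second estimate in \eqref{szego} now gives
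\[
|E(x,j)|\le C\sqrt K(K\sin\alpha)^{\min\{a,b\}}\le C\sqrt K(K\sin\alpha)^{a_*}\le C\Ee(x).
\]

\medskip\noindent
{\bf Step 4.} We prove (v); constants may now depend on $A$. The cases in Step 3 are distinguished exactly by comparing $x$ with constants. So $\varphi$ is cheap, and it suffices to approximate $E_0(x,z)$ for real $z\in[0,K^{1/3}]$. By \eqref{Fbound}, at the cost of an error $N^{-A-1}$, we may restrict the integral to the intervals
\[
[2^{-l-1},2^{-l}]\quad\text{and}\quad[1-2^{-l},1-2^{-l-1}],\qquad1\le l\le C\log N.
\]
Split each of them into four equal parts. Within distance $2^{-l-2}$ of a part, we have $\re u\ge N^{-C}$ and $|u|\le1-N^{-C}$. There $|R|\ge N^{-C}$ and $|t_\pm|\le3$, and \eqref{roots} gives $|1-t_\pm|,|1+t_\pm|\ge N^{-C}$. Thus $u^{K+z}F(u)$ continues holomorphically to this neighbourhood and is bounded there by $N^C$.

By Lemma \ref{lem:interp}, it is enough to use $C\log N$ fixed nodes on each part, and the quadrature coefficients are bounded by $N^C$. At a node, $F$ is formed from the principal logarithms of $1-u\ee^{2\ii\alpha}$, $1-t_\pm$ and $1+t_\pm$. These numbers have moduli in $[N^{-C},4]$ and lie in the right, lower and upper half-plane, respectively. Their logarithms can therefore be expressed by the real functions $\log$ and $\arccos$, and they are cheap by Lemma \ref{lem:cheap}. So $C(\log N)^2$ small circuits in parallel, followed by one more, suffice.
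\end{proof}

\subsection{Approximation by ReLU neural networks}

\begin{theorem}\label{thm:jac}
Theorems \ref{thm:lower-set}, \ref{thm:main}, \ref{thm:rate} and \ref{thm:opt} hold for every Jacobi measure, with constants that depend also on $a$ and $b$.
\end{theorem}

\begin{proof}
Apart from Lemma \ref{lem:local}, Subsections \ref{sec:main} and \ref{sec:opt} use only the following facts: the $P_k$ form an orthonormal basis, $[-1/2,1/2]\subset I_N\subset[-N,N]$, and $\varrho\asymp1$ on $[-1/2,1/2]$. These remain true, and Lemma \ref{lem:localJ} replaces Lemma \ref{lem:local}.
\end{proof}

Under Assumption B of \cite{DNP}, the given family $\sigma_\bs$ dominates the weight $\prod_j\delta_j^{s_j}$, where $\delta_j>1$ and $(\delta_j^{-1})\in\ell_q(\NN)$. The reciprocal of this weight is in $\ell_q(\FF)$, so Theorem \ref{thm:jac} covers that setting.

\subsection{Application to elliptic PDEs with affine inputs}

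\begin{theorem}
Let $u$ solve \eqref{pde} with the affine coefficient in \eqref{inputs}, where $\operatorname{ess\,inf}\bar a>0$. Suppose that $\rho_j>1$, $(\rho_j^{-1})\in\ell_q(\NN)$ for some $0<q<\infty$, and $\|\sum_j\rho_j|\psi_j|/\bar a\|_{L_\infty(D)}<1$. Then for every $n$ there is a ReLU neural network, independent of $u$, of size at most $n$ and depth at most $C(1+1/q)$, for which $\|u-\Phi_mu\|_{\mathcal L_2(V)}=O(n^{-1/q})$.
\end{theorem}

\begin{proof}
It is shown in \cite{BCM} that $\sum_\bs w_\bs^2\|u_\bs\|_V^2<\infty$ for $w_\bs:=\prod_j\rho_j^{s_j}/c_{s_j}$. The family $\sigma_\bs:=\inf_{\bs'\ge\bs}w_{\bs'}$ is increasing and is dominated by $w_\bs$. Moreover,
\[
\sum_\bs\sigma_\bs^{-q}\le\sum_{\bs'}p_{\bs'}(1)w_{\bs'}^{-q}=\prod_j\sum_{k\ge0}(1+k)c_k^q\rho_j^{-kq}<\infty,
\]
because $\inf_j\rho_j>1$, so that the $j$th factor is $1+O(\rho_j^{-q})$. The Jacobi version of Theorem \ref{thm:rate} now applies.
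\end{proof}

\end{document}
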